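\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathsf D}
\newcommand{\Q}{\mathsf Q}
\newcommand{\M}{\mathsf M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\renewcommand{\Cap}{\operatorname{Cap}}
\newcommand{\Capr}{\operatorname{Cap}_{\mathrm{rev}}}
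\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\title{Dirichlet and Thomson Principles for Smooth Stationary\\
Degenerate Diffusions, with Capacity Comparisons\\
for High-Order Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove exact Dirichlet and Thomson principles for the capacity of a
non-reversible diffusion whose noise may be arbitrarily degenerate. The
vector fields are smooth, there is an invariant probability measure with a
smooth positive density, and the generator and its adjoint have integrable
coefficients. No ellipticity, bracket or sector condition is needed. The
Dirichlet principle holds for any two closed sets at positive distance, and
the Thomson principle for any two disjoint open sets. Each adds one $L^1$
term to a quadratic energy, and this term cannot be omitted. Both principles
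compute the weak capacity of He, Li, Wang and Zhu (2026,
\textit{arXiv:2607.19752}). As an application, consider a Langevin diffusion
of any order at temperature $\eps$, with Hessian bounded by $L$. Up to
enlarging the sets by $\sqrt{\eps/L}$, its transition rate between two sets
of positions is comparable to the overdamped rate, with constants that depend
only on the order and the friction. For the third order and wide enlargements
we obtain explicit leading constants.
\end{abstract}

\noindent\textbf{Keywords:} capacity; Dirichlet principle; Thomson principle;
degenerate diffusion; high-order Langevin diffusion; metastability.

\smallskip\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 60J45; Secondary 35H10, 60J60.

\section{Introduction}

A \textit{Langevin algorithm} samples a probability measure
$\mu(d\theta)\propto e^{-U(\theta)/\eps}d\theta$ on $\R^d$ by discretizing a
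diffusion that preserves it. The simplest choice is the \textit{overdamped
Langevin diffusion}
\begin{equation}\label{eq:over}
d\theta_t=-L^{-1}\nabla U(\theta_t)\,dt+\sqrt{2\eps/L}\,d\mathsf B_t,
\end{equation}
where $\mathsf B$ is a Brownian motion and the smoothness parameter $L>0$
fixes the unit of time. Accelerated algorithms add auxiliary variables and
apply the noise to the last of them only. Mou et al.~\cite{Mou} proposed the
\textit{third-order Langevin diffusion}, which with a single friction
parameter $\gamma>0$ reads
\begin{equation}\label{eq:third}
\begin{cases}
d\theta_t=p_t\,dt,\\
dp_t=-L^{-1}\nabla U(\theta_t)\,dt+\gamma r_t\,dt,\\
dr_t=-\gamma p_t\,dt-\gamma r_t\,dt+\sqrt{2\gamma\eps/L}\,d\mathsf B_t.
\end{cases}
\end{equation}
More generally (see \cite{Dang}), the diffusion of order $k\ge2$ has state
$z=(z_1,\dots,z_k)\in\R^{kd}$, with $z_1=\theta$, and solves
\begin{equation}\label{eq:chain}
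dZ_t=(\Q-\D)\nabla H(Z_t)\,dt+\sqrt{2\eps\D}\,d\mathsf B_t,
\qquad H(z)=U(z_1)+\frac L2\sum_{i=2}^k|z_i|^2 .
\end{equation}
The non-zero $d\times d$ blocks of $\D$ and $\Q$ are
\[
\D_{kk}=\frac\gamma LI_d,\qquad \Q_{12}=-\Q_{21}=\frac1LI_d,\qquad
\Q_{i,i+1}=-\Q_{i+1,i}=\frac\gamma LI_d\quad(2\le i<k).
\]
The invariant measure is $\pi\propto e^{-H/\eps}dz$, and $k=2$ is the
\textit{underdamped Langevin diffusion}.

On a non-convex landscape, these processes are slowed down by rare
transitions between two sets $A$ and $B$. The stationary rate of these
transitions is the \textit{capacity} $\Cap(A,B)$. He, Li, Wang and
Zhu~\cite{HLWZ} constructed a weak capacity for \eqref{eq:third} when $A$ and
$B$ are balls, and related it to mean hitting times. Their formula for the
capacity contains the adjoint committor, which is unknown. In the reversible
theory one avoids computing the committor by means of two variational
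principles: every test function bounds the capacity from above (Dirichlet),
and every test flow bounds it from below (Thomson). This paper establishes
both principles for degenerate noise.

Write the generator as $\cL=-X^*X+Y$, where $X$ collects the noise fields and
$Y$ is a vector field preserving $\pi$. Under the smoothness, integrability
and stationarity conditions of Assumption~\ref{ass:main}, our Dirichlet
principle states that, for closed sets at positive distance,
\begin{equation}\label{eq:intro}
\Cap(A,B)=\inf_{f,\phi}\int\Big(|Xf|^2+|\phi|^2
+2\big(f\wedge(1-f)\big)_+\,|Yf-X^*\phi|\Big)\,d\pi .
\end{equation}
Here $f$ and $\phi$ are smooth, $f\ge1$ on $A$, $f\le0$ on $B$, and $\phi$ is
unconstrained. The formula contains no boundary integral, so characteristic
boundary points play no role.

Earlier work falls into three groups. The first concerns variational
principles. For the reversible case see \cite{BdH}. Non-reversible versions
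are due to Doyle~\cite{Doyle} and Gaudilli\`ere and Landim~\cite{GL} for
Markov chains, and to Pinsky~\cite{Pinsky} and Landim, Mariani and
Seo~\cite{LMS} for elliptic operators. The result of \cite{LMS} is the
closest to ours. Its norm on flows uses the inverse of the diffusion matrix,
and Remark~\ref{rem:necessary} shows that the direct degenerate analogue is
false, even for a hypoelliptic operator. For Markov chains, Seo~\cite{Seo}
allowed test flows that are not divergence free, with an error term
containing the committor. For degenerate operators, Pierre~\cite{Pierre}
characterized parabolic capacity variationally up to constants, and
Albritton, Armstrong, Mourrat and Novack~\cite{AAMN} developed variational
methods for the kinetic Fokker--Planck equation.

The second group treats hypoelliptic Langevin diffusions directly.
Eyring--Kramers laws were proved by Lee, Ramil and Seo~\cite{LRS} for $k=2$
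and by Wang and Zhu~\cite{WZ} for $k=3$; the latter paper also compares the
two prefactors. These are limits as $\eps\downarrow0$ for a fixed potential
in a fixed dimension. Ramil and Rousset~\cite{RR} study regular boundary
points of a hypoelliptic process in smooth domains.

The third group is reaction rate theory. The description of capacity as a
transition rate comes from transition path theory~\cite{EV}. Variational
transition state theory bounds this rate by the flux through a dividing
surface; see \cite{VT}. Formula \eqref{eq:intro} contains both that bound and
the reversible Dirichlet principle.

Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:main}, we prove \eqref{eq:intro} and a
Thomson principle for disjoint open sets (Theorem~\ref{thm:main}). Both
compute the weak capacities of \cite{HLWZ} (Proposition~\ref{prop:weak}).
\item Suppose that $U$ is smooth and $\|\nabla^2U\|\le L$. For every order
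$k$, we compare the capacities of \eqref{eq:chain} and \eqref{eq:over}
between sets of positions, in both directions, up to enlarging the sets by
$\sqrt{\eps/L}$ (Theorem~\ref{thm:orders}). The constants depend only on $k$
and $\gamma$, and so not on the dimension, the temperature or the landscape.
\item For $k=3$ in the same setting, the ratio of the two capacities lies
between $(\gamma+5\gamma^{-3})^{-1}$ and $\gamma^{-1}+\gamma^{-3}$, up to
enlarging the sets by $\rho\sqrt{\eps/L}$ and an error
$O_\gamma(\rho^{-1/2})$ (Theorem~\ref{thm:third}).
\end{enumerate}

The proof uses two known devices. We replace absorption by killing at a
finite rate, as in the soft capacities of Bianchi and
Gaudilli\`ere~\cite{BG}, and we take the half-sum and half-difference of the
forward and adjoint committors, as in \cite{Doyle,GL,LMS}. The main new step
is a truncation in the underlying min--max problem. It confines the second
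test function $g$ to the range $|g|\le f\wedge(1-f)$, which turns a
divergence constraint into the last term of \eqref{eq:intro}.

Section~\ref{sec:main} states the principles. Section~\ref{sec:soft}
constructs approximate committors, and Section~\ref{sec:proof} proves the
principles. Sections~\ref{sec:orders} and~\ref{sec:third} contain the
comparison theorems, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app} proves two auxiliary lemmas.

\paragraph{Notation.}
We write $s_\pm=\max\{\pm s,0\}$, $[s]=s_+\wedge1$, and
$\Lambda(s)=(s\wedge(1-s))_+$. The closed $\rho$-neighborhood of a set $A$ is
$A^\rho$. The norm of $L^p(\pi)$ is $\|\cdot\|_p$. For tensors $|\cdot|$ is
the Frobenius norm, and $\|\nabla^2U\|$ is the operator norm. For sequences,
$a_j\approx b_j$ means that $a_j-b_j\to0$, in $L^1(\pi)$ if the terms are
functions. The expectation $\E$ refers to the stationary process and $\E_z$
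to the process started at $z$.

\section{Main Results}\label{sec:main}

Let $\M=\R^{n_1}\times\mathbb T^{n_2}$, where $\mathbb T=\R/\mathbb Z$, and
let $\pi$ be a probability measure on $\M$ with a smooth positive density.
Let $X_1,\dots,X_q,Y$ be smooth vector fields. A star denotes the formal
adjoint in $L^2(\pi)$. For a function $f$ and a map $\phi:\M\to\R^q$, put
$Xf=(X_1f,\dots,X_qf)$ and $X^*\phi=\sum_iX_i^*\phi_i$.

\begin{assumption}[Stationary diffusion]\label{ass:main}
We have $Y^*=-Y$, and the operators
\[
\cL=-X^*X+Y,\qquad \cL^*=-X^*X-Y
\]
have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Their coefficients, in non-divergence form, belong to $L^1(\pi)$.
\item The diffusion $Z$ generated by $\cL$ with $Z_0\sim\pi$ is non-explosive
and stationary.
\end{enumerate}
\end{assumption}

Fix a smooth function $0\le\chi\le1$ on $\R^{n_1}$ that equals $1$ on the
unit ball and has compact support, and regard $\chi_R=\chi(\cdot/R)$ as a
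function on $\M$. By (a), as $R\to\infty$,
\begin{equation}\label{eq:chi}
\|X\chi_R\|_2+\|Y\chi_R\|_1+\|\cL\chi_R\|_1+\|\cL^*\chi_R\|_1\to0,
\end{equation}
and the same holds for $\chi_R^2$.

\begin{remark}[Langevin diffusions]
For \eqref{eq:chain} we have $X=\sqrt{\gamma\eps/L}\,\nabla_{z_k}$ and
$Y=(\Q\nabla H)\cdot\nabla$. Condition (a) means that $\nabla U\in L^1(\mu)$.
Given non-explosion, stationarity follows from Echeverr\'ia's
criterion~\cite{Ech}. The assumption therefore holds under the hypotheses of
\cite{HLWZ}, where $\nabla U$ grows polynomially and $\mu$ has Gaussian
tails. It also holds if $U$ is smooth, $e^{-U/\eps}$ is integrable and
$\nabla^2U$ is bounded; for (a), use Lemma~\ref{lem:integral}(i) with
$\omega=1$ after rescaling.
\end{remark}

\begin{definition}[Capacity]
Let $A,B\subset\M$ be disjoint, and either both open or both closed. Let
$N_T(A,B)$ be the supremum of the integers $n\ge0$ for which there are times
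$0\le s_1<t_1<\dots<s_n<t_n\le T$ with $Z_{s_i}\in A$ and $Z_{t_i}\in B$. Set
\[
\Cap(A,B)=\lim_{T\to\infty}T^{-1}\E N_T(A,B)\in[0,\infty].
\]
\end{definition}

Cutting a time interval in two destroys at most one crossing. Hence
$\E N_T$ is superadditive and $\E N_T+1$ is subadditive in $T$. The limit
therefore exists, and
\begin{equation}\label{eq:sandwich}
\E N_T(A,B)\le T\Cap(A,B)\le\E N_T(A,B)+1\qquad(T>0).
\end{equation}
The capacity is increasing in both sets.

For smooth $f:\M\to\R$ and $\phi:\M\to\R^q$, define
\[
\cE(f,\phi)=\int\Big(|Xf|^2+|\phi|^2+2\Lambda(f)\,|Yf-X^*\phi|\Big)d\pi
\in[0,\infty].
\]
A pair $(g,\phi)$ represents the flow $\sum_i\phi_iX_i+gY$. Its source is
$m=X^*\phi-Yg$, the negative of its divergence with respect to $\pi$. Define
its current and its energy by
\[
\cI(g,\phi)=\int_Am\,d\pi-\int_{(A\cup B)^c}m_-\,d\pi,\qquad
\cR(g,\phi)=\int\big(|\phi|^2+|Xg|^2\big)d\pi+2\int_{A\cup B}|gm|\,d\pi .
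\]
Thus $\cI$ is the total source in $A$, less what is lost outside $A\cup B$.

\begin{theorem}[Dirichlet and Thomson principles]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds.
\begin{enumerate}[label=(\roman*)]
\item If $A$ and $B$ are closed and $\dist(A,B)>0$, then
\[
\Cap(A,B)=\inf\big\{\cE(f,\phi):\ f,\phi\in C^\infty,\
f\ge1\text{ on }A,\ f\le0\text{ on }B\big\}<\infty .
\]
\item If $A$ and $B$ are open and disjoint, then
\[
\Cap(A,B)=\sup\big\{2\cI(g,\phi)-\cR(g,\phi):\ g,\phi\in C_c^\infty\big\}.
\]
Equivalently, by homogeneity and with $\inf\varnothing=\infty$,
\[
\frac1{\Cap(A,B)}=\inf\big\{\cR(g,\phi):\ g,\phi\in C_c^\infty,\
\cI(g,\phi)=1\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Two classical cases]\label{rem:classical}
If $Y=0$, then $\phi=0$ is optimal in (i), and we recover
$\Cap=\inf\int|Xf|^2d\pi$. At the other extreme, take $\phi=0$ and $Xf=0$, as
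happens in \eqref{eq:chain} when $f$ depends only on the position. The coarea
formula gives $\cE(f,0)=\int_0^14\Lambda(s)\,\mathrm{Flux}(s)\,ds$, where
$\mathrm{Flux}(s)$ is half the unsigned stationary flux of $Y$ through
$\{f=s\}$. Since $\int_0^14\Lambda(s)\,ds=1$, this is the bound of transition
state theory.
\end{remark}

\begin{remark}[The $L^1$ terms are necessary]\label{rem:necessary}
On $\mathbb T^2$ take $X=\partial_x$ and $Y=\partial_y$, so that $\cL$ is
hypoelliptic. Let $A$ and $B$ be the bands of width $1/4$ around $y=0$ and
$y=1/2$. Then $\Cap(A,B)=1$. The committor depends only on $y$, so its
Dirichlet energy is zero. If the last terms of $\cE$ and $\cR$ are deleted,
functions of $y$ with $\phi=0$ make both infima zero. If instead we impose
$Yf=X^*\phi$ off $A\cup B$, as the elliptic theory suggests, then
$\int f\,dx$ is constant in $y$ between the bands, and no admissible $f$
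exists.
\end{remark}

A first consequence is a comparison that is not visible from the paths.

\begin{corollary}[Change of noise]
Let $X'=\mathsf TX$, where $\mathsf T$ is a smooth $q\times q$ matrix field
with $\lambda^{-1}I\preceq\mathsf T^\top\mathsf T\preceq\lambda I$. Suppose
that $(X,Y)$ and $(X',Y)$ both satisfy Assumption~\ref{ass:main}. Then, for
closed sets at positive distance, their capacities satisfy
$\lambda^{-1}\Cap\le\Cap'\le\lambda\Cap$.
\end{corollary}

\begin{proof}
For $\phi'=(\mathsf T^\top)^{-1}\phi$ we have $(X')^*\phi'=X^*\phi$, so
$\cE'(f,\phi')\le\lambda\,\cE(f,\phi)$. Apply Theorem~\ref{thm:main}(i), and
then exchange $X$ and $X'$.
\end{proof}

Part (i) of the theorem concerns closed sets and part (ii) open sets. The
next result shows that they compute the same number for convex or Lipschitz
sets, and identifies this number in the setting of \cite{HLWZ}.

\begin{proposition}[Closures and weak capacities]\label{prop:weak}
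Suppose that Assumption~\ref{ass:main} holds.
\begin{enumerate}[label=(\roman*)]
\item Let $A,B$ be open sets with disjoint closures, each having positive
upper Lebesgue density at all of its boundary points. Then
$\Cap(A,B)=\Cap(\overline A,\overline B)$.
\item For \eqref{eq:third} under the hypotheses of \cite{HLWZ}, with balls
$A,B$ inside a ball $\mathcal D$, the bounded-domain weak capacity equals
$\Cap(\overline A,\overline B\cup\mathcal D^c)$. The whole-space weak
capacity equals $\Cap(\overline A,\overline B)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix a compact time interval $I$. We claim that, almost surely, if $Z(I)$
meets $\overline A$, then it meets $A$. By non-explosion it suffices to prove
this for compactly supported vector fields and an absolutely continuous
initial law. Then $Z_t=\varphi_t(Z_0)$ for a flow of diffeomorphisms
$\varphi_t$ independent of $Z_0$ \cite[Chapter~4]{Kunita}. Fix the flow and
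put $O=\bigcup_{t\in I}\varphi_t^{-1}(A)$. If $\varphi_t(z)\in\overline A$
for some $t\in I$, then $O$ has positive upper density at $z$. By the
Lebesgue density theorem, almost every such $z$ belongs to $O$. Fubini's
theorem proves the claim. Applying it to $A$, to $B$, and to all intervals
with rational endpoints gives $N_T(\overline A,\overline B)=N_T(A,B)$ almost
surely for rational $T$.

(ii) Let $B'$ be $\overline B\cup\mathcal D^c$ or $\overline B$, according to
the case. Choose $\psi\in C_c^\infty$ with values in $[0,1]$, equal to $1$
near $\overline A$ and to $0$ near $B'$. In \cite{HLWZ} the weak capacity is
$\int h^*(-\cL\psi)\,d\pi$, where $h^*$ is the probability that the adjoint
diffusion reaches the first set before the second.

Extend $Z$ to a stationary process indexed by $\R$. Let $\iota_t=1$ if the
last visit to $\overline A\cup B'$ up to time $t$ exists and is in
$\overline A$, and let $\iota_t=0$ otherwise. The adjoint diffusion is the
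time reversal of $Z$, and by the claim it does not matter whether the sets
are taken open or closed. Hence $\E[\iota_0\mid Z_0]=h^*(Z_0)$. Over each
bounded maximal interval on which $\iota=1$, the process $\psi(Z_t)$ changes
by $-1$. Thus
\[
\Big|\int_0^T\iota_t\,d\psi(Z_t)+N_T(\overline A,B')\Big|\le3 .
\]
Since $\iota$ is adapted, It\^o's formula shows that the integral has mean
$T\int h^*\cL\psi\,d\pi$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\subsection{Soft Capacities and Approximate Committors}\label{sec:soft}

Assumption~\ref{ass:main} is in force here and in Section~\ref{sec:proof}.
A \emph{pair of rates} consists of smooth bounded functions
$\alpha,\beta\ge0$ with $\alpha\beta=0$. We write $\kappa=\alpha+\beta$.
Given the path $Z$, place marks of type $A$ and of type $B$ on the time axis
according to independent Poisson processes with intensities $\alpha(Z_t)$ and
$\beta(Z_t)$. Define $N_T^{\alpha,\beta}$ like $N_T$, but require the $s_i$
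to be $A$-marks and the $t_i$ to be $B$-marks. The \emph{soft capacity} is
\[
c(\alpha,\beta)=\lim_{T\to\infty}T^{-1}\E N_T^{\alpha,\beta}\le\sup\alpha .
\]
It exists and satisfies \eqref{eq:sandwich} for the same reason as before.

\begin{lemma}[Soft approximation]\label{lem:soft}
Let $A=\{\alpha>0\}$ and $B=\{\beta>0\}$. Then
\[
c(\alpha,\beta)\le\Cap(A,B)=\lim_{K\to\infty}c(K\alpha,K\beta).
\]
\end{lemma}

\begin{proof}
Almost surely $N_T^{K\alpha,K\beta}\le N_T(A,B)$. Conversely, fix a path with
$n$ crossings in $[0,T]$. Its $2n$ crossing times lie in disjoint
subintervals of $[0,T]$ on which the corresponding rate is positive. As
$K\to\infty$, all these subintervals contain marks with probability tending
to one. Fatou's lemma gives
$\liminf_K\E N_T^{K\alpha,K\beta}\ge\E N_T(A,B)$. Now use
\eqref{eq:sandwich} and let $T\to\infty$.
\end{proof}

Define
\begin{equation}\label{eq:w}
w_t(z)=1-\E_z\int_0^t\beta(Z_s)\,e^{-\int_0^s\kappa(Z_{s'})ds'}\,ds\in[0,1].
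\end{equation}
Then $1-w_t$ is the probability that the first mark has type $B$ and occurs
by time $t$. The variable $N_T^{\alpha,\beta}$ counts the $A$-marks whose
next mark has type $B$ and occurs by time $T$. The Mecke formula, the Markov
property and stationarity therefore give
\begin{equation}\label{eq:mecke}
\E N_T^{\alpha,\beta}=\int_0^T\!\!\int\alpha(1-w_t)\,d\pi\,dt .
\end{equation}
Without a bracket condition the committors need not be smooth. Time averages
of \eqref{eq:w} provide a smooth substitute.

\begin{lemma}[Approximate committors]\label{lem:uv}
Let $c=c(\alpha,\beta)$. There are sequences $u=u_j$ and $v=v_j$ in
$C_c^\infty(\M;[0,1])$ such that
\begin{equation}\label{eq:uv}
\cL u\approx\kappa u-\alpha,\qquad \cL^*v\approx\kappa v-\alpha,\qquad
\int\alpha(1-u)\,d\pi\approx c .
\end{equation}
Put $F=(u+v)/2$ and $G=(u-v)/2$. Let $W=1-F$ on $\{\alpha>0\}$ and $W=F$ on
$\{\beta>0\}$. Then
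\begin{gather}
X^*XF-YG\approx(\alpha-\beta)W,\qquad YF-X^*XG\approx\kappa G,\label{eq:FG}\\
\int\alpha W\,d\pi\approx c,\qquad
\int\Big(|XF|^2+|XG|^2+\kappa W^2+\kappa G^2\Big)d\pi\approx c .
\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
Fix $T\ge1$. Cut off the vector fields of the stochastic equation outside a
neighborhood of $\supp\chi_R$, and define $w^R_t$ by \eqref{eq:w} for the
resulting diffusion. By smooth dependence on the starting point
\cite[Chapter~4]{Kunita}, $w^R$ is smooth in space and solves the
Feynman--Kac equation classically. Near $\supp\chi_R$ this equation is
\begin{equation}\label{eq:parabolic}
\partial_tw=\cL w+\alpha-\kappa w .
\end{equation}
Hence $\tilde u=T^{-1}\int_0^Tw_t^R\,dt$ takes values in $[0,1]$ and
satisfies $|\cL\tilde u+\alpha-\kappa\tilde u|\le1/T$ there. The identity
$\cL\tilde u^2=2\tilde u\cL\tilde u+2|X\tilde u|^2$ gives
\[
\int\chi_R^2|X\tilde u|^2d\pi
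=\frac12\int\tilde u^2\cL^*\chi_R^2\,d\pi-\int\chi_R^2\,\tilde u\,\cL\tilde u\,d\pi,
\]
which stays bounded as $R\to\infty$. For $u=\chi_R^2\tilde u$ we have
\[
\cL u=\chi_R^2\cL\tilde u+\tilde u\,\cL\chi_R^2+4\chi_R\,X\chi_R\cdot X\tilde u .
\]
By \eqref{eq:chi}, $\limsup_{R\to\infty}\|\cL u+\alpha-\kappa u\|_1\le1/T$.
By non-explosion, $w_t^R\to w_t$ almost everywhere, so \eqref{eq:mecke} gives
$\int\alpha(1-u)\,d\pi\to T^{-1}\E N_T^{\alpha,\beta}$. Taking $T=j$ and
$R=R_j$ large produces $u_j$. The same construction for $\cL^*$ produces
$v_j$; its equation uses only the cutoff diffusions. This proves
\eqref{eq:uv}.

The half-sum and half-difference of the two equations are \eqref{eq:FG}.
From $\int v\cL u\,d\pi=\int u\cL^*v\,d\pi$ we get
$\int\alpha v\,d\pi\approx\int\alpha u\,d\pi$. Thus
$\int\alpha(1-v)\,d\pi\approx c$, and the first relation in
\eqref{eq:energy} follows. Multiplying the equation for $u$ by $u$ and
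integrating gives
\[
\int\Big(|Xu|^2+\alpha(1-u)^2+\beta u^2\Big)d\pi\approx\int\alpha(1-u)\,d\pi\approx c .
\]
The same holds for $v$, and the average of the two is the second relation.
\end{proof}

These functions do not have the boundary values required in
Theorem~\ref{thm:main}(i), so we will correct them with cutoffs. Let $A,B$ be
closed with $\dist(A,B)>2\rho$. Mollifying piecewise linear functions of
$\dist(\cdot,A)$ gives smooth functions $\zeta_A,\eta_A$ with values in
$[0,1]$ such that
\begin{equation}\label{eq:cutoffs}
\begin{gathered}
\zeta_A=1\text{ on }A,\qquad \eta_A=1\text{ on }\supp\zeta_A,\qquad
\supp\eta_A\subset\{\dist(\cdot,A)<\rho\},\\
|\nabla\zeta_A|\le4/\rho,\qquad|\nabla\eta_A|\le4/\rho .
\end{gathered}
\end{equation}
Define $\zeta_B,\eta_B$ in the same way, and put $\zeta=\zeta_A+\zeta_B$.

\begin{lemma}[Imposing the boundary values]\label{lem:hard}
Let $F:\M\to\R$ and $\Phi:\M\to\R^q$ be smooth. Let $W=|1-F|$ on $A^\rho$,
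$W=|F|$ on $B^\rho$, and $W=\Lambda(F)$ elsewhere. Put
$f=(1-\zeta)F+\zeta_A$ and $\phi=(1-\zeta)\Phi$. Then $f=1$ on $A$, $f=0$ on
$B$, and
\begin{align}
\cE(f,\phi)\le{}&\int\Big(|XF|^2+|\Phi|^2+2W|YF-X^*\Phi|\Big)d\pi\notag\\
&+\int\Big(2W|X\zeta|\big(|XF|+|\Phi|\big)+W^2\big(|X\zeta|^2+2|Y\zeta|\big)\Big)d\pi .
\label{eq:hard}
\end{align}
\end{lemma}

\begin{proof}
We have $\Lambda(f)\le W$, and
\[
\nabla f=(1-\zeta)\nabla F+(1-F)\nabla\zeta_A-F\nabla\zeta_B,\qquad
X^*\phi=(1-\zeta)X^*\Phi+X\zeta\cdot\Phi .
\]
Therefore $|Xf|\le|XF|+W|X\zeta|$ and
$|Yf-X^*\phi|\le|YF-X^*\Phi|+W|Y\zeta|+|X\zeta||\Phi|$. Insert these bounds
into $\cE$.
\end{proof}

\subsection{Proof of the Variational Principles}\label{sec:proof}

We begin with the truncation argument, which shows that every test pair gives
an upper bound.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $A,B$ be closed, and let $f,\phi$ be smooth with $f\ge1$ on $A$ and
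$f\le0$ on $B$. Then $\Cap(A,B)\le\cE(f,\phi)$.
\end{proposition}

\begin{proof}
We may assume that $\cE(f,\phi)<\infty$. For $\lambda>1$, replacing
$(f,\phi)$ by $(\frac12+\lambda(f-\frac12),\lambda\phi)$ does not increase
$\Lambda(f)$, and multiplies $\cE$ by at most $\lambda^2$. We may therefore
assume that $A\subset\{f>1\}$ and $B\subset\{f<0\}$. Every open set is the
positivity set of a smooth bounded function. By Lemma~\ref{lem:soft}, it
suffices to prove $c(\alpha,\beta)\le\cE(f,\phi)$ for all rates with
$\{\alpha>0\}=\{f>1\}$ and $\{\beta>0\}=\{f<0\}$.

Take $u=u_j$ from Lemma~\ref{lem:uv}, and define the locally Lipschitz
functions
\[
\bar f=[f],\qquad \psi=[2\bar f-u],\qquad g=\bar f-\psi .
\]
Since $0\le u\le1$, we have $(2\bar f-1)_+\le\psi\le(2\bar f)\wedge1$. This
says that
\begin{equation}\label{eq:tent}
|g|\le\Lambda(f).
\end{equation}
In particular $\psi=1$ on $\{\alpha>0\}$ and $\psi=0$ on $\{\beta>0\}$. By
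\eqref{eq:uv},
\begin{equation}\label{eq:test}
c(\alpha,\beta)\approx\int\psi(\alpha-\kappa u)\,d\pi
\approx-\int\psi\,\cL u\,d\pi=\int\big(Xu\cdot X\psi+u\,Y\psi\big)d\pi .
\end{equation}
On the open set $\{0<\psi<1\}$ we have $u=\bar f+g$. Off this set,
$\nabla\psi=0$ almost everywhere. So we may replace $u$ by $\bar f+g$ in the
last integrand. Moreover $\psi=\bar f-g$, and $g\,Y\bar f=g\,Yf$ by
\eqref{eq:tent}. Hence, almost everywhere,
\[
Xu\cdot X\psi+u\,Y\psi=|X\bar f|^2-|Xg|^2+2g\,Yf+Y\Theta,
\qquad \Theta=\tfrac12\bar f^2-\tfrac12g^2-\bar fg .
\]
Integrate against $\chi_R\,d\pi$, with $R$ so large that $\chi_R=1$ on
$\supp u$. The left side gives the last integral in \eqref{eq:test}. On the
right, $\int\chi_RY\Theta\,d\pi=-\int\Theta\,Y\chi_R\,d\pi$ with
$|\Theta|\le1$, and
\[
\int\chi_R\,g\,Yf\,d\pi=\int\chi_R\,g\,(Yf-X^*\phi)\,d\pi
+\int\big(\chi_RXg+g\,X\chi_R\big)\cdot\phi\,d\pi .
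\]
Using $2Xg\cdot\phi-|Xg|^2\le|\phi|^2$ and \eqref{eq:tent}, we obtain
\[
\int\big(Xu\cdot X\psi+u\,Y\psi\big)d\pi
\le\cE(f,\phi)+\|X\chi_R\|_2\|\phi\|_2+\|Y\chi_R\|_1 .
\]
Let $R\to\infty$ using \eqref{eq:chi}, and then let $j\to\infty$.
\end{proof}

For the lower bound, we adapt the rates to the given flow.

\begin{proposition}[Lower bound]\label{prop:lower}
If $A,B$ are open and disjoint and $g,\phi\in C_c^\infty$, then
$2\cI(g,\phi)-\cR(g,\phi)\le\Cap(A,B)$.
\end{proposition}

\begin{proof}
Let $0\le\kappa\in C_c^\infty(A\cup B)$, and let $\alpha,\beta$ be its parts
on $A$ and $B$. Take $F,G$ from Lemma~\ref{lem:uv}, with $W=1-F$ on $A$ and
$W=F$ on $B$. Since $0\le F\le1$,
\[
\cI(g,\phi)\le\int Fm\,d\pi+\int_{A\cup B}W|m|\,d\pi .
\]
Integration by parts and \eqref{eq:FG} give
\[
\int Fm\,d\pi=\int\big(XF\cdot\phi+g\,YF\big)d\pi
\approx\int\big(XF\cdot\phi+XG\cdot Xg+\kappa Gg\big)d\pi .
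\]
Apply $2ab\le a^2+b^2$ to these three products. Use also
$2W|m|\le\kappa W^2+\min\{2|m|,m^2/\kappa\}$, where the minimum is $2|m|$ if
$\kappa=0$. By \eqref{eq:energy} and Lemma~\ref{lem:soft},
\[
2\cI(g,\phi)\le\Cap(A,B)+\int\big(|\phi|^2+|Xg|^2\big)d\pi
+\int_{A\cup B}\Big(\kappa g^2+\min\{2|m|,m^2/\kappa\}\Big)d\pi .
\]
Fix $\delta>0$ and let $\kappa$ increase to the bounded function
$\sqrt{(m^2+\delta)/(g^2+\delta)}$ on $A\cup B$. By dominated convergence,
the limit of the last integral is at most
$2\int_{A\cup B}\sqrt{(m^2+\delta)(g^2+\delta)}\,d\pi$. Now let
$\delta\downarrow0$.
\end{proof}

It remains to show that both bounds are sharp.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(ii) Take rates with $\{\alpha>0\}=A$ and $\{\beta>0\}=B$, and let
$c=c(\alpha,\beta)$. Use the pair $(g,\phi)=(G,XF)$ from Lemma~\ref{lem:uv}.
By \eqref{eq:FG} its source satisfies $m\approx(\alpha-\beta)W$. Hence
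\eqref{eq:energy} gives $\cI\approx c$ and
\[
\cR\approx\int\big(|XF|^2+|XG|^2+2\kappa W|G|\big)d\pi\le c+o(1).
\]
The supremum in (ii) is therefore at least $c(\alpha,\beta)$. Multiply the
rates by $K\to\infty$, and conclude by Lemma~\ref{lem:soft} and
Proposition~\ref{prop:lower}.

(i) Let $2\rho<\dist(A,B)$ and $c_\rho=\Cap(A^\rho,B^\rho)$. This is finite,
by Proposition~\ref{prop:upper} with $\phi=0$ and a smooth Lipschitz $f$.
Take $\alpha=K\eta_A^2$ and $\beta=K\eta_B^2$, so that
$c(\alpha,\beta)\le c_\rho$. Apply Lemma~\ref{lem:hard} to $(F,XG)$ from
Lemma~\ref{lem:uv}. By \eqref{eq:FG} and \eqref{eq:energy}, as $j\to\infty$
the first integral in \eqref{eq:hard} is
\[
\int\big(|XF|^2+|XG|^2+2\kappa W|G|\big)d\pi+o(1)\le c_\rho+o(1).
\]
For the second integral, note that $b=|X\zeta|^2+2|Y\zeta|$ is integrable and
does not depend on $K$. Also $W\le1$, and $\kappa=K$ wherever $b\ne0$. Hence
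\[
\limsup_{j\to\infty}\int W^2b\,d\pi
\le\int_{\{b>\sqrt K\}}b\,d\pi+\frac{c_\rho}{\sqrt K},
\]
which tends to zero as $K\to\infty$. Since
$\|XF\|_2^2+\|XG\|_2^2\le c_\rho+o(1)$, the Cauchy--Schwarz inequality shows
that the whole second integral vanishes in the same limit. Thus the infimum
in (i) is at most $c_\rho$.

Finally, $N_T(A^\rho,B^\rho)\downarrow N_T(A,B)$ as $\rho\downarrow0$.
Indeed, crossing times converge along a subsequence, and their limits are
strictly ordered because $A$ and $B$ are closed and disjoint. Dominated
convergence and \eqref{eq:sandwich} give
$\lim_{\rho\downarrow0}c_\rho\le\Cap(A,B)+1/T$ for every $T$. Together with
Proposition~\ref{prop:upper}, this proves (i).
\end{proof}

\subsection{Comparison with the Overdamped Diffusion at Every Order}\label{sec:orders}

From now on $\Cap$ is the capacity of \eqref{eq:chain}, and
$\ell=\sqrt{\eps/L}$.

\begin{assumption}[Smooth landscape]\label{ass:U}
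The potential $U$ is smooth, $e^{-U/\eps}$ is integrable, and
$\|\nabla^2U\|\le L$ everywhere.
\end{assumption}

Let $\Capr$ be the capacity of the reversible diffusion
$dZ_t=-L^{-1}\nabla H(Z_t)\,dt+\sqrt{2\eps/L}\,d\mathsf B_t$. By
Remark~\ref{rem:classical}, it equals $\ell^2\inf\int|\nabla f|^2d\pi$. A
\emph{position set} is a set of the form $A_1\times\R^{(k-1)d}$. The first
component of the reversible diffusion solves \eqref{eq:over}, so for position
sets $\Capr$ is the transition rate of the overdamped Langevin diffusion.

\begin{theorem}[Comparison at every order]\label{thm:orders}
Suppose that Assumption~\ref{ass:U} holds and $k\ge2$. There is a constant
$C$, depending only on $k$ and $\gamma$, such that all closed position sets
with $\dist(A,B)>2\ell$ satisfy
\begin{equation}\label{eq:orders}
\Cap(A,B)\le C\,\Capr(A^\ell,B^\ell),\qquad
\Capr(A,B)\le C\,\Cap(A^\ell,B^\ell).
\end{equation}
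For arbitrary closed sets $A,B\subset\R^{kd}$ with $\dist(A,B)>2\ell$, the
second inequality is unchanged, and the first holds with $C\sqrt d$ in place
of $C$.
\end{theorem}

\begin{remark}[The enlargement]
Some enlargement is necessary. Let $U$ be quadratic, and let $A,B$ be
opposite half-spaces of positions that approach each other. Then
$\Capr(A,B)\to\infty$, while $\Cap(A,B)$ stays bounded by
Remark~\ref{rem:classical}.
\end{remark}

The change of variables $z\mapsto z/\ell$ replaces $U$ by
$U(\ell\,\cdot)/\eps$ and leaves time and crossing numbers unchanged. In the
remaining proofs we therefore take $\eps=L=1$. The next lemma shows that the
soft capacity controls the full gradient of the committor, although the noise
acts on one block only.

\begin{lemma}[Gradient of the soft committor]\label{lem:gradient}
Take the cutoffs \eqref{eq:cutoffs} with $\rho=1$, and let $\alpha=\eta_A^2$,
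$\beta=\eta_B^2$ and $c=c(\alpha,\beta)$. There is a smooth function
$u:\R^{kd}\to[0,1]$ with $\cL u=\kappa u-\alpha$ and
$\int\alpha(1-u)\,d\pi=c$, such that $\omega=\eta_A(1-u)+\eta_Bu$ satisfies
\[
\int\big(|\nabla u|^2+\omega^2\big)d\pi\le C(k,\gamma)\,c .
\]
\end{lemma}

\begin{proof}
Consider $w_t$ from \eqref{eq:w}. The drift and the rates are Lipschitz and
the noise is additive. Synchronous coupling then shows that
$\sup|\nabla w_t|$ is bounded on bounded time intervals and tends to zero as
$t\downarrow0$. As a bounded pointwise limit of the $w^R$, the function $w$
solves \eqref{eq:parabolic} in distributions. Successive brackets of
$\nabla_{z_k}$ with the drift produce $\nabla_{z_{k-1}},\dots,\nabla_{z_1}$.
By H\"ormander's theorem~\cite{Hor}, $\partial_t-\cL+\kappa$ and $\cL-\kappa$
are hypoelliptic, so $w$ is smooth for $t>0$.

Put $e=|Xw|^2+\alpha(1-w)^2+\beta w^2$. Then
$(\partial_t-\cL)w^2=2\alpha(1-w)-2e$. Integrate against $\chi_R\,d\pi\,dt$
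and let $R\to\infty$. By \eqref{eq:chi}, \eqref{eq:mecke} and
\eqref{eq:sandwich},
\begin{equation}\label{eq:e}
\int_0^T\!\!\int e\,d\pi\,dt\le Tc+\tfrac12 .
\end{equation}
The gradient $\xi=\nabla w$ solves
\[
(\partial_t-\cL)\xi=-J\xi-\kappa\xi+\sigma,\qquad
J=\nabla^2H\,(\D+\Q),\qquad \sigma=(1-w)\nabla\alpha-w\nabla\beta,
\]
and $|\sigma|^2\le64e$ by \eqref{eq:cutoffs}. Let $P$ be the positive
definite matrix of Lemma~\ref{lem:matrix}. Since $\gamma|\xi_k|^2=|Xw|^2$,
\[
(\partial_t-\cL)(\xi\cdot P\xi)\le2\,\xi\cdot P(\sigma-J\xi)\le-|\xi|^2+Ce .
\]
The function $\xi\cdot P\xi$ is nonnegative, bounded for $t\le T$, and zero
at $t=0$. Integrating as before gives
\begin{equation}\label{eq:xi}
\int_0^T\!\!\int|\nabla w|^2d\pi\,dt\le C\big(Tc+\tfrac12\big).
\end{equation}
Let $u$ be a weak limit point in $L^2(\pi)$ of $T^{-1}\int_0^Tw_t\,dt$ as
$T\to\infty$. It solves $\cL u=\kappa u-\alpha$ in distributions, so it is
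smooth. Equation \eqref{eq:mecke} gives $\int\alpha(1-u)\,d\pi=c$. The
estimate follows from \eqref{eq:e} and \eqref{eq:xi} by Jensen's inequality
and weak lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
Take $u,\omega,c$ from Lemma~\ref{lem:gradient}, and let
$f=(1-\zeta)u+\zeta_A$. Then $|\nabla f|\le|\nabla u|+4\omega$. By
Lemma~\ref{lem:soft},
\[
\Capr(A,B)\le\|\nabla f\|_2^2\le Cc\le C\,\Cap(A^1,B^1).
\]
This is the second inequality, for arbitrary closed sets.

Next let $\psi=[f_0]$, where $f_0$ is a test function of finite energy for
$\Capr(A^1,B^1)$. We integrate by parts with the cutoff $\chi_R$, which can
be removed because $\nabla u\in L^2(\pi)$. This gives
\[
c=-\int\psi\,\cL u\,d\pi=\int\nabla\psi\cdot(\D+\Q)\nabla u\,d\pi
\le C\sqrt c\,\|\nabla f_0\|_2 .
\]
Hence $c\le C\,\Capr(A^1,B^1)$, and it remains to bound $\Cap(A,B)$ in terms
of $c$.

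Apply Lemma~\ref{lem:hard} to $(F,\Phi)=(u,Xu)$. Here
$W|YF-X^*\Phi|=W|\cL u|=\omega^2$, and $W=\omega$ on $\supp\zeta$. The
Dirichlet principle gives
\[
\Cap(A,B)\le Cc+2\int\omega^2|Y\zeta|\,d\pi\le Cc+2\|\omega\|_2\|\omega\,Y\zeta\|_2 .
\]
By Lemma~\ref{lem:gradient}, $\|\omega\|_2^2\le Cc$.

Suppose that $A,B$ are position sets. Then all the cutoffs depend only on
$z_1$, so $Y\zeta=z_2\cdot\nabla\zeta(z_1)$ and
$|\nabla_{z_2}\omega|\le|\nabla u|$. For fixed $z_1$, apply
Lemma~\ref{lem:integral}(i) to the one-dimensional Gaussian component of
$z_2$ along $\nabla\zeta(z_1)$. We get
\[
\|\omega\,Y\zeta\|_2^2\le16\big(4\|\nabla u\|_2^2+2\|\omega\|_2^2\big)\le Cc,
\]
and so $\Cap(A,B)\le Cc$.

For general sets, $|Y\zeta|\le C|\nabla H|$. The cutoffs in
\eqref{eq:cutoffs} can be chosen so that $\eta_A=1$ within distance $1/8$ of
$\supp\zeta_A$. Then there is a smooth $\eta_A'$ with values in $[0,1]$ and
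$|\nabla\eta'_A|\le16$ that equals $1$ on $\supp\zeta_A$ and is supported in
$\{\eta_A=1\}$. Define $\eta_B'$ likewise. The function
$\omega'=\eta_A'(1-u)+\eta_B'u$ equals $\omega$ on $\supp\zeta$, and
satisfies $\omega'\le\omega$ and $|\nabla\omega'|\le|\nabla u|+16\omega$.
Lemma~\ref{lem:integral}(i) on $\R^{kd}$ gives
$\|\omega\,Y\zeta\|_2^2\le C\|\omega'\nabla H\|_2^2\le Cdc$. Therefore
$\Cap(A,B)\le C\sqrt d\,c$.
\end{proof}

\subsection{Explicit Constants for the Third-Order Diffusion}\label{sec:third}

For \eqref{eq:third}, we can test both principles with polynomials in $(p,r)$
and evaluate the functionals directly.

\begin{theorem}[Third-order rates]\label{thm:third}
Suppose that Assumption~\ref{ass:U} holds and $k=3$. Let $\rho\ge1$, and let
$A,B$ be closed position sets with $\dist(A,B)>2\rho\ell$. Then
\begin{align}
\Cap(A,B)&\le\Big(\frac1\gamma+\frac1{\gamma^3}+\frac{C_\gamma}{\sqrt\rho}\Big)
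\Capr(A^{\rho\ell},B^{\rho\ell}),\label{eq:third-up}\\
\Capr(A,B)&\le\Big(\gamma+\frac5{\gamma^3}+\frac{C_\gamma}{\sqrt\rho}\Big)
\Cap(A^{\rho\ell},B^{\rho\ell}),\label{eq:third-low}
\end{align}
where $C_\gamma$ depends only on $\gamma$.
\end{theorem}

The product of the two leading constants is
$(1+\gamma^{-2})(1+5\gamma^{-4})$. It is less than $1.65$ at $\gamma=2$ and
tends to one as $\gamma\to\infty$.

\begin{proof}
With $\eps=L=1$ we have $X=\sqrt\gamma\,\nabla_r$ and
\[
X^*\phi=\sqrt\gamma\,(r\cdot\phi-\nabla_r\cdot\phi),\qquad
Y=p\cdot\nabla_\theta+(\gamma r-\nabla U)\cdot\nabla_p-\gamma p\cdot\nabla_r .
\]
Write $\Delta_U=\Delta-\nabla U\cdot\nabla$ for functions of $\theta$. The
cutoffs \eqref{eq:cutoffs} are functions of $\theta$.

\emph{Step 1: an overdamped profile.} Fix $K\in(0,1]$. Let $h=h(\theta)$
minimize
\[
\|\nabla h\|_2^2+K\|\omega\|_2^2,\qquad \omega=\eta_A(1-h)+\eta_Bh,
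\]
over $H^1(\mu)$, and let $E$ be the minimum. Truncation to $[0,1]$ does not
increase this functional, so a minimizer with $0\le h\le1$ exists by weak
compactness. It is smooth and solves
\[
-\Delta_Uh=m:=K\big(\eta_A^2(1-h)-\eta_B^2h\big).
\]
Testing with $h$ gives $\int m_+\,d\mu=E$. Truncated test functions for
$\Capr(A^\rho,B^\rho)$ have $\omega=0$, and $(1-\zeta)h+\zeta_A$ is a test
function for $\Capr(A,B)$. Therefore
\begin{equation}\label{eq:E}
E\le\Capr(A^\rho,B^\rho),\qquad
\Capr(A,B)\le\Big(\|\nabla h\|_2+\frac4\rho\|\omega\|_2\Big)^2
\le\Big(1+\frac{16}{K\rho^2}\Big)E .
\end{equation}
From $|m|\le K\omega$ and $|\nabla m|\le K(8\omega+|\nabla h|)$ we get
$\|m\|_2\le\sqrt{KE}$ and $\|\nabla m\|_2\le9\sqrt{KE}$. Differentiating the
equation gives $\Delta_U\nabla h=\nabla^2U\,\nabla h-\nabla m$. Apply
Lemma~\ref{lem:integral}(ii) to $h$ and then to each $\partial_ih$. With a
universal constant $C$,
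\begin{equation}\label{eq:derivatives}
\|\nabla^2h\|_2^2\le(1+K)E,\quad
\|\Delta_U\nabla h\|_2^2\le(1+C\sqrt K)E,\quad
\|\nabla^3h\|_2^2\le(2+C\sqrt K)E .
\end{equation}

\emph{Step 2: the Dirichlet principle.} Take
\[
F=h+\gamma^{-1}r\cdot\nabla h,\qquad \Phi=\gamma^{-3/2}\,\nabla^2h\,p .
\]
Then $YF=\gamma^{-1}p\cdot\nabla^2h\,r=X^*\Phi$. In Lemma~\ref{lem:hard} we
have $X\zeta=0$ and $Y\zeta=p\cdot\nabla\zeta$, and $W$ does not depend on
$p$. On $\supp\zeta$, the average of $W^2$ over $r$ is
$\omega^2+\gamma^{-2}|\nabla h|^2$. Hence
\[
\Cap(A,B)\le\gamma^{-1}\|\nabla h\|_2^2+\gamma^{-3}\|\nabla^2h\|_2^2
+\frac8\rho\big(K^{-1}+\gamma^{-2}\big)E .
\]
Choose $K=\rho^{-1/2}$. Then \eqref{eq:E} and \eqref{eq:derivatives} give
\eqref{eq:third-up}.

\emph{Step 3: the Thomson principle.} Take
$g=p\cdot\nabla h+\gamma^{-1}p\cdot\nabla^2h\,r$ and
$\phi=\gamma^{-1/2}(T_0+T_1+T_2)$, where
\[
T_0=\gamma\nabla h+\gamma^{-1}\Delta_U\nabla h,\qquad T_1=\nabla^2h\,r,\qquad
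T_2=\gamma^{-1}\big(\nabla^3h(p,p,\cdot)-\nabla\Delta h\big).
\]
Direct differentiation gives
\begin{align*}
Yg&=r\cdot(T_0+T_2)+r\cdot\nabla^2h\,r-\nabla U\cdot\nabla h,\\
X^*\phi&=r\cdot(T_0+T_2)+r\cdot\nabla^2h\,r-\Delta h .
\end{align*}
So the source of $(g,\phi)$ is $-\Delta_Uh=m$. With respect to the open
$\rho$-neighborhoods of $A$ and $B$, its current is $\cI=E$.

The $T_i$ are Hermite polynomials of different degrees in $(p,r)$, so they
are orthogonal. Their norms are
\begin{gather*}
\|T_0\|_2^2=\gamma^2\|\nabla h\|_2^2-2\|\nabla^2h\|_2^2
+\gamma^{-2}\|\Delta_U\nabla h\|_2^2,\\
\|T_1\|_2^2=\|\nabla^2h\|_2^2,\qquad\|T_2\|_2^2=2\gamma^{-2}\|\nabla^3h\|_2^2 .
\end{gather*}
Since $\|Xg\|_2^2=\gamma^{-1}\|\nabla^2h\|_2^2$, the terms containing
$\nabla^2h$ cancel in $\|\phi\|_2^2+\|Xg\|_2^2$. Also
$\|g\|_2^2\le(1+2\gamma^{-2})E$. By \eqref{eq:derivatives},
\[
\cR\le\gamma\|\nabla h\|_2^2
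+\gamma^{-3}\big(\|\Delta_U\nabla h\|_2^2+2\|\nabla^3h\|_2^2\big)
+2\|g\|_2\|m\|_2\le\Gamma E,
\]
where $\Gamma=\gamma+5\gamma^{-3}+C_\gamma\sqrt K$.

The compactly supported pair $(\chi_Rg,\chi_R\phi)$ has source
$\chi_Rm-X\chi_R\cdot\phi-g\,Y\chi_R$. The drift grows at most linearly, so
$X\chi_R$ and $Y\chi_R$ are uniformly bounded and tend to zero pointwise.
Hence this source tends to $m$ in $L^2(\pi)$, and the current and energy
converge to those of $(g,\phi)$. Applying Theorem~\ref{thm:main}(ii) to
$\Gamma^{-1}(\chi_Rg,\chi_R\phi)$ gives $\Cap(A^\rho,B^\rho)\ge E/\Gamma$.
Choose $K=1/\rho$. Then \eqref{eq:E} gives \eqref{eq:third-low}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass:main}, the capacity of a degenerate diffusion is an
infimum over smooth test functions for separated closed sets, and a supremum
over smooth test flows for disjoint open sets (Theorem~\ref{thm:main}). For
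the balls of \cite{HLWZ}, both formulas give the weak capacity. It can
therefore be bounded from either side, to any accuracy, without knowing a
committor.

When the Hessian is bounded, Theorem~\ref{thm:orders} shows that at fixed
order and friction the auxiliary variables change transition rates between
position sets by a bounded factor, up to an enlargement by $\sqrt{\eps/L}$.
The factor is uniform in the dimension and the temperature, and no assumption
is made on the critical points of $U$. Theorem~\ref{thm:third} quantifies it
for the third order. These results concern continuous time and do not address
the cost of discretization. We do not know whether the factor $\sqrt d$ for
general phase-space sets is necessary.

\appendix
\section{Auxiliary Estimates for the Langevin Chain}\label{app}

The first lemma provides a twisted gradient norm of the kind used in
hypocoercivity~\cite{Villani}. Its construction is the scaling argument for
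high-gain observers~\cite{GHO}. We keep $\eps=L=1$.

\begin{lemma}[A twisted norm]\label{lem:matrix}
There are a symmetric positive definite $k\times k$ matrix $P$ and a constant
$C$, both depending only on $k$ and $\gamma$, with the following property.
Let $P$ act blockwise on $\R^{kd}$, and let $J=\nabla^2H\,(\D+\Q)$ with
$\|\nabla^2U\|\le1$. Then
\[
\xi\cdot PJ\xi\ge|\xi|^2-C|\xi_k|^2\qquad(\xi\in\R^{kd}).
\]
\end{lemma}

\begin{proof}
Write $J=J_-+J_+$, where $J_-$ is the block subdiagonal part. The entries of
$J_-$ are the scalars $-1,-\gamma,\dots,-\gamma$. The matrix $J_+$ has
superdiagonal blocks $\nabla^2U,\gamma I_d,\dots,\gamma I_d$ and one diagonal
block $\gamma I_d$.

Regard $J_-$ as a $k\times k$ matrix, and let $e_k$ be the last basis vector.
For $a\in\R^k$, the matrix $J_-+ae_k^\top$ is diagonally similar to a
companion matrix, and every monic polynomial of degree $k$ arises as its
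characteristic polynomial. Choose $a$ so that all its eigenvalues equal $1$.
Lyapunov's theorem gives a symmetric $P_0\succ0$ with
$y\cdot P_0(J_-+ae_k^\top)y=2|y|^2$. Thus
\[
y\cdot P_0J_-y\ge|y|^2-C_0|y_k|^2,
\]
and the same inequality holds blockwise on $\R^{kd}$.

Let $S=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^k)$ with
$\lambda\ge1$. Then $SJ_-S^{-1}=\lambda J_-$ and
$\|SJ_+S^{-1}\|\le1+2\gamma$. For $P=SP_0S$ and $y=S\xi$,
\[
\xi\cdot PJ\xi\ge\big(\lambda-(1+2\gamma)\|P_0\|\big)|y|^2-\lambda C_0|y_k|^2 .
\]
Take $\lambda=1+(1+2\gamma)\|P_0\|$ and use $|y|\ge|\xi|$.
\end{proof}

The second lemma records two standard consequences of integration by parts.

\begin{lemma}[Integral inequalities]\label{lem:integral}
Let $V$ be smooth on $\R^n$ with $\|\nabla^2V\|\le1$, and suppose that
$\nu\propto e^{-V}dx$ is a probability measure. Put
$\Delta_V=\Delta-\nabla V\cdot\nabla$, and let $\omega$ be smooth.
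\begin{enumerate}[label=(\roman*)]
\item If $\omega,\nabla\omega\in L^2(\nu)$, then
$\int\omega^2|\nabla V|^2d\nu\le4\int|\nabla\omega|^2d\nu+2n\int\omega^2d\nu$.
\item If $\nabla\omega,\Delta_V\omega\in L^2(\nu)$, then
$\int|\nabla^2\omega|^2d\nu\le\int(\Delta_V\omega)^2d\nu+\int|\nabla\omega|^2d\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For compactly supported $\omega$,
\[
0\le\int|2\nabla\omega-\omega\nabla V|^2d\nu
=\int\big(4|\nabla\omega|^2+2\omega^2\Delta V-\omega^2|\nabla V|^2\big)d\nu,
\]
and $\Delta V\le n$. In general, apply this to $\chi_R\omega$ and use Fatou's
lemma.

(ii) Integrating Bochner's identity against $\chi_R^2\,d\nu$ gives
\begin{align*}
\int\chi_R^2|\nabla^2\omega|^2d\nu
={}&\int\chi_R^2\big((\Delta_V\omega)^2-\nabla\omega\cdot\nabla^2V\,\nabla\omega\big)d\nu\\
&+2\int\chi_R\nabla\chi_R\cdot\big(\Delta_V\omega\,\nabla\omega-\nabla^2\omega\,\nabla\omega\big)d\nu .
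\end{align*}
Since $|\nabla\chi_R|\le C/R$, the last term is at most
\[
\frac CR\int\big(\chi_R^2|\nabla^2\omega|^2+(\Delta_V\omega)^2+2|\nabla\omega|^2\big)d\nu .
\]
Absorb its first part into the left side and let $R\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAMN} D.~Albritton, S.~Armstrong, J.-C.~Mourrat and M.~Novack.
Variational methods for the kinetic Fokker--Planck equation.
\emph{Anal. PDE} 17, 2024.
\bibitem{BG} A.~Bianchi and A.~Gaudilli\`ere. Metastable states,
quasi-stationary distributions and soft measures.
\emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{BdH} A.~Bovier and F.~den Hollander.
\emph{Metastability: A Potential-Theoretic Approach}. Springer, 2015.
\bibitem{Dang} T.~Dang, M.~G\"urb\"uzbalaban, M.~R.~Islam, N.~Yao and L.~Zhu.
High-order Langevin Monte Carlo algorithms. Preprint, 2025.
\bibitem{Doyle} P.~G.~Doyle. Energy for Markov chains. Manuscript, 1994.
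\bibitem{EV} W.~E and E.~Vanden-Eijnden. Towards a theory of transition paths.
\emph{J. Stat. Phys.} 123, 2006.
\bibitem{Ech} P.~Echeverr\'ia. A criterion for invariant measures of Markov
processes. \emph{Z. Wahrsch. Verw. Gebiete} 61, 1982.
\bibitem{GL} A.~Gaudilli\`ere and C.~Landim. A Dirichlet principle for non
reversible Markov chains and some recurrence theorems.
\emph{Probab. Theory Related Fields} 158, 2014.
\bibitem{GHO} J.-P.~Gauthier, H.~Hammouri and S.~Othman. A simple observer for
nonlinear systems, applications to bioreactors.
\emph{IEEE Trans. Automat. Control} 37, 1992.
\bibitem{HLWZ} P.~He, X.~Li, Y.~Wang and L.~Zhu. Weak equilibrium measures and
capacity--hitting identities for the hypoelliptic third-order Langevin
diffusion. arXiv:2607.19752, 2026.
\bibitem{Hor} L.~H\"ormander. Hypoelliptic second order differential
equations. \emph{Acta Math.} 119, 1967.
\bibitem{Kunita} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential
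Equations}. Cambridge University Press, 1990.
\bibitem{LMS} C.~Landim, M.~Mariani and I.~Seo. Dirichlet's and Thomson's
principles for non-selfadjoint elliptic operators with application to
non-reversible metastable diffusion processes.
\emph{Arch. Ration. Mech. Anal.} 231, 2019.
\bibitem{LRS} S.~Lee, M.~Ramil and I.~Seo. Eyring--Kramers law for the
underdamped Langevin process. arXiv:2503.12610.
\bibitem{Mou} W.~Mou, Y.-A.~Ma, M.~J.~Wainwright, P.~L.~Bartlett and
M.~I.~Jordan. High-order Langevin diffusion yields an accelerated MCMC
algorithm. \emph{J. Mach. Learn. Res.} 22(42), 2021.
\bibitem{Pierre} M.~Pierre. Parabolic capacity and Sobolev spaces.
\emph{SIAM J. Math. Anal.} 14, 1983.
\bibitem{Pinsky} R.~G.~Pinsky. A generalized Dirichlet principle for second
order nonselfadjoint elliptic operators. \emph{SIAM J. Math. Anal.} 19, 1988.
\bibitem{RR} M.~Ramil and M.~Rousset. Regular points and the boundary-value
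problem for a hypoelliptic process in a general smooth domain.
arXiv:2609.39409, 2026.
\bibitem{Seo} I.~Seo. Condensation of non-reversible zero-range processes.
\emph{Comm. Math. Phys.} 366, 2019.
\bibitem{VT} E.~Vanden-Eijnden and F.~A.~Tal. Transition state theory:
variational formulation, dynamical corrections, and error estimates.
\emph{J. Chem. Phys.} 123, 2005.
\bibitem{Villani} C.~Villani. Hypocoercivity.
\emph{Mem. Amer. Math. Soc.} 202, 2009.
\bibitem{WZ} Y.~Wang and L.~Zhu. An Eyring--Kramers law for the hypoelliptic
third-order Langevin diffusion. arXiv:2607.20882, 2026.
\end{thebibliography}

\end{document}
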